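# CeBuS: The Exact Price of Safety in Data Collection for Policy Evaluation in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to collect data for evaluating a target policy in a tabular Markov decision process (MDP) when the cumulative constraint value of the behavior policies must stay above a fixed fraction of a baseline's. For tractable tree MDPs, Mukherjee, Hanna and Nowak (2024) give a regret of $\widetilde O(n^{-3/2})$ after $n$ samples, measured against an upper bound on the mean squared error (MSE) of one oracle that knows the variances. We give an algorithm with regret $O(n^{-2}\log n)$ against the actual MSE of the best safe oracle. It needs neither a tree structure nor a tractability condition. The result follows from matching upper and lower bounds: with $K$ episodes and failure probability $\delta\le1/K$, the optimal MSE is
$$\frac{\Phi^*}{K}+\frac{\lambda\tau z_\delta}{K^{3/2}}+O\Big(\frac{\log(K/\delta)}{K^2}\Big).$$
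Here $\Phi^*$ and $\lambda$ are the value and multiplier of a convex program, $\tau$ is an explicit standard deviation, and $z_\delta$ is the Gaussian quantile.

## 1 Introduction

Before a new policy is deployed, its value has to be estimated. A well-chosen behavior policy can make this estimate much more accurate than running the target policy itself. However, the most informative actions may be harmful, so data collection often has to remain nearly as safe as a trusted baseline.

Mukherjee, Hanna and Nowak (2024), henceforth MHN, formulated this problem for MDPs with known transitions and unknown Gaussian rewards and constraint values. Their Theorem 2 bounds the MSE of their algorithm SaVeR on tree MDPs that satisfy a tractability condition. Their Corollary 1 subtracts a similar bound for an oracle that knows the variances, leaving $\widetilde O(n^{-3/2})$. As they remark, this comparator is only an upper bound, so the result cannot be compared directly with their lower bound. Even the optimal coefficient of $1/n$ is left undetermined. This raises two questions:

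> *1) What is the smallest MSE that a safe data collection strategy can achieve on a given MDP?*
>
> *2) Can an algorithm that knows neither means nor variances come within $o(n^{-3/2})$ of it?*

We answer both. Related work and the origins of our tools are discussed in Appendix A.1. Our contributions are the following.

**(1)** We prove a lower bound for every safe strategy and every estimator, with explicit coefficients for $K^{-1}$ and $K^{-3/2}$ (Theorem 1). It holds even when all variances are known.

**(2)** We introduce **Ce**rtified **Bu**dget **S**pending (CeBuS). It is safe throughout data collection and matches both coefficients on general finite-horizon MDPs (Theorem 2).

**(3)** We deduce a regret of $O(n^{-2}\log n)$ against the best safe oracle (Corollary 1). This comparator can have a much smaller MSE than the oracle of MHN (Section 3.2).

## 2 Preliminaries

The MDP has horizon $L$, a start state with at least two actions, and known transitions. The time step is part of the state, so the MDP is an arbitrary layered directed acyclic graph. Let $\mathcal X$ be the set of reachable state-action pairs and $D=|\mathcal X|$. Each visit to $x$ independently yields a reward drawn from $\mathcal N(\mu_x,\sigma_x^2)$ and an independent constraint value drawn from $\mathcal N(c_x,\rho_x^2)$. These parameters are unknown, and $\mu_x,c_x\in[0,\eta]$. A discount factor can be absorbed by rescaling each layer.

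The *occupancy* $w$ of a policy lists the probability $w_x$ of visiting each pair. Occupancies form a polytope $\mathcal W$, defined by $w\ge0$ and linear flow equations. Each $w\in\mathcal W$ is realized by the policy $b(a\mid s)\propto w_{(s,a)}$ (Altman, 1999).

Let $d$ be the occupancy of the target policy, whose value is $V^\pi=\langle\mu,d\rangle$. Let $d^0$ be the occupancy of a deterministic baseline, whose constraint value $v_0=\langle c,d^0\rangle>0$ is known. For a risk parameter $\alpha\in(0,1]$ define
$$g(w)=\langle c,w\rangle-(1-\alpha)v_0,\qquad \bar w=(1-\alpha)d^0+\alpha d .$$
Since $c\ge0$, we have $g(\bar w)\ge0$.

An algorithm runs $K$ episodes, or $n=KL$ samples. Before episode $k$ it chooses a Markov policy with occupancy $w^{(k)}$, using past data and its own randomness. Its *safety budget* is $Z_k=\sum_{i\le k}g(w^{(i)})$. Following MHN, we call the algorithm *$\delta$-safe* if
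$$\mathbb P(Z_k\ge0\text{ for all }k\le K)\ge1-\delta. \tag{1}$$
At the end it outputs an estimate $Y$, with MSE $\mathcal L=\mathbb E(Y-V^\pi)^2$. We write $N$ for the final vector of visit counts.

**Assumption 2.1.** $d_x,\sigma_x,\rho_x>0$ for every $x\in\mathcal X$.

We assume this throughout. The bound of MHN also needs a fully supported target, because it contains a negative power of the smallest oracle action probability.

We take $\delta\in(0,1/4]$ and put $\Lambda=\log(12DK^4/\delta)$. For a standard normal $G$, define $z_\delta$ and $\psi$ by
$$\mathbb P(G>z_\delta)=\delta,\qquad\psi(\delta)=\mathbb E(z_\delta-G)_+ ,$$
where $a_\pm=\max\{\pm a,0\}$.

Let $\kappa$ be the largest of $D$, $\eta$, $1/\alpha$, $1/v_0$ and all $1/d_x$, $\sigma_x^{\pm1}$, $\rho_x^{\pm1}$. The letter $C$ denotes a power of $\kappa$ with an absolute exponent, which may change between occurrences. The symbols $\lesssim$ and $O(\cdot)$ hide only such a factor. Unmarked norms are Euclidean.

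## 3 Safe Oracles and Lower Bounds

We first describe the best allocation when all parameters are known. We then quantify the loss from not knowing $c$.

### 3.1 Optimal Safe Allocation

For positive vectors $w$ define
$$\Phi(w)=\sum_x\frac{d_x^2\sigma_x^2}{w_x},\qquad \Phi^*=\min\{\Phi(w):w\in\mathcal W,\ g(w)\ge0\}. \tag{2}$$
With fixed counts $N$, the certainty-equivalence estimator $\sum_xd_x\hat\mu_x$ has MSE $\Phi(N)$.

**Proposition 1.** Program (2) has a unique solution $w^*$, and $w^*_x\gtrsim1$ for all $x$. There is a unique $\lambda\in[0,\Phi^*/(\alpha v_0)]$ such that $\lambda g(w^*)=0$ and
$$\langle\nabla\Phi(w^*),w-w^*\rangle=\lambda g(w)\qquad\text{for all }w\in\mathcal W. \tag{3}$$

The proof is in Appendix B. The multiplier $\lambda$ is positive exactly when the unconstrained optimum is unsafe.

Two identities drive both of our bounds. For every positive vector $y$, direct algebra gives
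$$K^2\Phi(y)=K\Phi^*+\langle\nabla\Phi(w^*),y-Kw^*\rangle+\sum_x\frac{d_x^2\sigma_x^2(y_x-Kw^*_x)^2}{y_x(w_x^*)^2}. \tag{4}$$
Every algorithm has $\mathbb EN=\mathbb E\sum_kw^{(k)}$, so (3) gives
$$\mathbb E\langle\nabla\Phi(w^*),N-Kw^*\rangle=\lambda\,\mathbb EZ_K. \tag{5}$$
Thus each unit of unspent budget costs $\lambda/K^2$ in MSE.

### 3.2 An MDP Where Falling Back to the Baseline Is Suboptimal

After at most $\sqrt K$ exploratory episodes, the oracle of MHN alternates between the unconstrained optimum and the baseline. Such mixtures can be far from $w^*$.

Take a bandit with actions $0,\dots,A$, baseline action $0$, a uniform target, unit variances and $c=(1,\dots,1,0)$. The constraint is $w_A\le\alpha$. For $\alpha<1/(A+1)$,
$$\Phi^*=(A+1)^{-2}\Big(\frac1\alpha+\frac{A^2}{1-\alpha}\Big).$$
A safe mixture of the uniform allocation and the baseline has $w_1=\dots=w_A\le\alpha$, and hence $\Phi(w)\ge(A+1)^{-2}A/\alpha$. The ratio of this bound to $\Phi^*$ tends to $A$ as $\alpha\to0$. We therefore compare with the best safe oracle.

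### 3.3 The Price of an Unknown Constraint

For positive vectors $w,s$ define
$$\tau(w,s)^2=\min_{t\in\mathbb R}\sum_x\frac{s_x^2(w_x-td^0_x)^2}{w_x},\qquad q_x(w,s)=\frac{s_x\big(w_x-t(w,s)d^0_x\big)}{\tau(w,s)\sqrt{w_x}}, \tag{6}$$
where $t(w,s)$ is the minimizer. The vector $q(w,s)$ has unit length. Write $\tau,t^*,q^*$ for the values at $(w^*,\rho)$. Then $\tau/\sqrt K$ is the standard error for estimating $g(w^*)$ from counts $Kw^*$, given that $v_0$ is known. Our benchmark is
$$\mathcal L^\star=\frac{\Phi^*}{K}+\frac{\lambda\tau\psi(\delta)}{K^{3/2}}. \tag{7}$$

Condition (1) lets an algorithm ignore the constraint on an event of probability $\delta$ and profit from doing so. To cover all values of $\delta$, we charge such overspending at its price:
$$\mathcal L^+=\mathcal L+\lambda\,\mathbb E(Z_K)_-/K^2 .$$
Since $Z_K\ge-Kv_0$, every $\delta$-safe algorithm satisfies
$$\mathcal L\le\mathcal L^+\le\mathcal L+\lambda v_0\delta/K. \tag{8}$$
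The charge is therefore $O(K^{-2})$ when $\delta\le1/K$.

Fix an instance with $\mu,c\in[r,\eta-r]^{\mathcal X}$, where $r>0$. Let $\mathcal M_r$ consist of the instances obtained by moving each mean by at most $r$, keeping $v_0$ and everything else fixed. A *safe oracle* is any algorithm that is $\delta$-safe on all of $\mathcal M_r$. It may know the variances and use any estimator. In statements involving $r$, we include $1/r$ in $\kappa$.

**Theorem 1 (Lower Bound).** If $K\ge C\Lambda$, every safe oracle satisfies
$$\sup_{\|\mu'-\mu\|_\infty\le r}\mathcal L^+(\mu')\ \ge\ \mathcal L^\star-\frac{C\Lambda}{K^2}.$$
Here $\mathcal L^+(\mu')$ is the loss when the reward means are $\mu'$ and all other parameters are unchanged.

**Discussion:** The bound holds at each individual value of $(c,\sigma,\rho)$. The supremum over reward means is needed only to exclude estimators that guess the answer. The $K^{-3/2}$ term comes from certifying safety, and knowing the variances does not reduce it.

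**Proof (Overview).** A Bayesian argument bounds the excess loss below by the unspent budget plus a quadratic penalty on $N-Kw^*$. Safety turns the unspent budget into a one-sided confidence bound for a perturbation of $c$. We bound its expected size from below. Adaptive sampling can shrink it only by moving $N$ away from $Kw^*$, and the penalty absorbs that gain. Appendix C gives the proof. ∎

## 4 An Agnostic Algorithm That Attains the Bound

CeBuS works in batches. Before each batch it computes a lower confidence bound on its budget and chooses the best allocation that this bound can pay for.

**Schedule.** Batch $j=0,\dots,J$ runs one policy, with occupancy $w_j$, for $K_j$ episodes. Put $T_j=\sum_{i<j}K_i$ and $R_j=K-T_j$. The lengths are
$$K_0=\Big\lceil\frac{202\Lambda}{\alpha\min_xd_x}\Big\rceil,\qquad K_j=\min\{T_j,\lceil R_j/2\rceil\}\quad(j\ge1),$$
until $T_{J+1}=K$. They first double and then halve, so $J=O(\log K)$.

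**Estimates.** Let $m_{i,x}$ be the number of visits to $x$ in batch $i$, and $\bar c_{i,x}$ the average constraint value on those visits. Put $N_j=\sum_{i<j}m_i$ and $W_j=\sum_{i<j}K_iw_i$.

From all data before batch $j$, compute the sample means $\hat c_j$ and the unbiased sample variances $\hat\sigma_j^2,\hat\rho_j^2$. Let $\hat\Phi_j$ be $\Phi$ with $\hat\sigma_j$ in place of $\sigma$. With $\epsilon_j=2\sqrt{\Lambda/\min_xN_{j,x}}$, set
$$\mathcal C_j=\{c'\ge0:\ \langle c',d^0\rangle=v_0,\ |c'_x-\hat c_{j,x}|\le\epsilon_j\hat\rho_{j,x}\text{ for all }x\}.$$

**Certificate.** The set $\mathcal C_j$ is too wide to give the constant in (7), so we add a sharp bound in one direction. Let $q_i=q(m_i/K_i,\hat\rho_i)$. If this is undefined, as for $i=0$ or when some $m_{i,x}=0$, let $q_i$ be the coordinate vector of the first pair visited in batch $i$. Put $z=z_{\delta(1-1/K)}$, $\hat\tau_j=\tau(W_j/T_j,\hat\rho_j)$ and
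$$\hat M_j(c')=\sum_{i<j}\sum_xq_{i,x}\sqrt{K_im_{i,x}}\;\frac{\bar c_{i,x}-c'_x}{\hat\rho_{j,x}},\qquad \theta_j=z\sqrt K+\sqrt{2\Lambda R_j}+D\epsilon_j\sqrt{2\Lambda T_j}.$$
Terms with $m_{i,x}=0$ are zero. The certified budget is
$$\hat Z_j=\min_{c'\in\mathcal C_j}\Big\{\langle c',W_j\rangle-(1-\alpha)v_0T_j-\hat\tau_j\big(\theta_j-\hat M_j(c')\big)\Big\}. \tag{9}$$
The next allocation is
$$w_j=\arg\min_{w\in\mathcal W}\Big\{\hat\Phi_j(w):\ \langle c',w\rangle\ge(1-\alpha)v_0-\frac{(\hat Z_j)_+}{K_j}\ \text{ for all }c'\in\mathcal C_j\Big\}. \tag{10}$$

> **Algorithm 1: Certified Budget Spending (CeBuS)**
>
> 1. **Input:** the transitions, $d,d^0,v_0,\alpha,\delta,K$.
> 2. Run $w_0=\bar w$ for $K_0$ episodes.
> 3. For $j=1,\dots,J$, solve (9) and (10) and run $w_j$ for $K_j$ episodes. If $\min_xN_{j,x}<2$ or $\mathcal C_j=\emptyset$, use $w_j=\bar w$.
> 4. **Return** $Y=\sum_xd_x\hat\mu_x$, where $\hat\mu_x$ is the average reward at $x$, or $0$ if $x$ was never visited.

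Each batch requires one linear program and one convex program. The algorithm does not need to know $\kappa$.

**Theorem 2.** If $K>K_0$, then CeBuS is $\delta$-safe and
$$\mathcal L\ \le\ \mathcal L^+\ \le\ \frac{\Phi^*}{K}+\frac{\lambda\tau\psi(\delta)}{K^{3/2}}+\frac{C\Lambda}{K^2}.$$

**Discussion:** The first two terms are exactly those of Theorem 1. The bound is on the unconditional MSE, and it allows means on the boundary of $[0,\eta]$. Taking $t=0$ in (6) shows that the ratio of the second term to the first is at most
$$\frac{\psi(\delta)\sqrt L\,\max_x\rho_x}{\alpha v_0\sqrt K},$$
whatever the numbers of states and actions. If the unconstrained optimum is safe, the second term vanishes.

**Proof (Overview).** Standardizing each batch separately produces a statistic $G$ that is exactly standard normal, despite adaptive sampling. Outside a negligible event, all certificates are valid when $G\le z$. A stability argument shows that the allocations track $w^*$. The certificate then withholds only about $\tau\sqrt K(z-G)_+$, and the shrinking batches spend the rest. Identities (4) and (5) convert this into the MSE bound. Appendix D gives the proof. ∎

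Define the MSE of the best safe oracle by
$$\mathcal L^{\rm or}=\inf_{\text{safe oracles}}\ \sup_{\|\mu'-\mu\|_\infty\le r}\mathcal L(\mu').$$

**Corollary 1.** In the setting of Theorem 1, let $\delta\le1/K$. Then
$$\Big|\mathcal L^{\rm or}-\frac{\Phi^*}{K}-\frac{\lambda\tau z_\delta}{K^{3/2}}\Big|\le\frac{C\Lambda}{K^2},\qquad \mathcal L(\mathrm{CeBuS})-\mathcal L^{\rm or}\le\frac{C\Lambda}{K^2}.$$
In particular, at the level $\delta=n^{-2}$ used by MHN, the regret of CeBuS is $O(n^{-2}\log n)$.

MHN state an $\Omega(n^{-3/2})$ regret lower bound, derived from worst-case bounds for learning the variances. Corollary 1 shows that no such bound holds against a $\delta$-safe oracle at this level when $\kappa$ stays bounded. The term of order $n^{-3/2}$ is paid by the oracle as well.

## 5 Conclusions

We determined the optimal MSE of safe data collection up to $O(K^{-2}\log(K/\delta))$ and gave an algorithm that attains it without knowing the variances. The analysis relies on known transitions, independent nondegenerate Gaussian noise and a fully supported target policy. We have not optimized the polynomial factor in the remainder. Finding the exact second-order term without these assumptions is left for future work.

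## A Appendix

### A.1 Related Works

Without constraints, Carpentier and Munos (2011) obtain $\widetilde O(n^{-3/2})$ regret for bandits, and Mukherjee et al. (2022) treat tree MDPs. Yu et al. (2019) obtain $O(n^{-2}\log n)$ for the allocation variance in unconstrained stratified sampling. Tarbouriech and Lazaric (2019) optimize a variance criterion over occupancies. Li and Simchi-Levi (2026) characterize efficiency through the average allocation, with constraints entering as a given admissible set. In our problem that set must be learned while it is being respected.

The cumulative constraint comes from conservative bandits (Wu et al., 2016). Wan et al. (2022) and Chen et al. (2025) design safe behavior policies for evaluation. Qiao et al. (2026) study safe selection from a policy library. The closest work is MHN, from which we take the model and the idea of steering by an estimated budget. Our proofs use none of their results.

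Several of our tools are classical:

- That a multiplier times the constraint noise governs the fluctuation of an optimal value is familiar from stochastic programming (Shapiro, 1991).
- Combining standardized batches with fixed weights is the inverse normal method of Lehmacher and Wassmer (1999); see also Zhang et al. (2020).
- The independence argument in Step 8 of Appendix D follows Robbins (1959).
- Lemma E.1 adapts the argument of Pratt (1961), which integrates Neyman–Pearson bounds, to a random amount of information.

### A.2 Previous Results and Probability Tools

We use Hoeffding's inequality, sub-Gaussian tail bounds, Itô's formula, Doob's $L^2$ inequality and the following facts.

**(P1)** If $U\sim\chi^2_k$, then $\mathbb P(|U-k|>2\sqrt{k\Lambda}+2\Lambda)\le2e^{-\Lambda}$ (Laurent and Massart, 2000, Lemma 1).

**(P2)** Let $S$ be a finite sum of adapted indicators and $S'$ the sum of their conditional means. Then $\mathbb P(S<S'/2-\Lambda)\le e^{-\Lambda}$. This follows from Markov's inequality, since $\mathbb E\exp((1-e^{-1})S'-S)\le1$.

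**(P3)** For $0<\delta_1\le\delta_2\le1/2$,
$$z_{\delta_1}\le\sqrt{2\log(1/\delta_1)},\qquad 0\le\psi(\delta_1)-z_{\delta_1}\le2\delta_1,\qquad 0\le\psi(\delta_1)-\psi(\delta_2)\le2\log(\delta_2/\delta_1).$$
The first is the Gaussian tail bound. The others hold because the normal hazard rate exceeds $1/2$ on $[0,\infty)$.

## B Optimal Safe Allocation

**Proof of Proposition 1.** The point $\bar w$ is feasible and $\Phi(\bar w)\lesssim1$. The feasible points with $\Phi(w)\le\Phi(\bar w)$ form a compact set on which every coordinate is $\gtrsim1$. Strict convexity gives a unique minimizer.

All constraints are affine, and the sign constraints are slack at $w^*$. The Karush–Kuhn–Tucker (KKT) conditions give $\lambda\ge0$ with $\lambda g(w^*)=0$ and
$$\langle\nabla\Phi(w^*),w-w^*\rangle=\lambda\big(g(w)-g(w^*)\big)\qquad(w\in\mathcal W).$$
This is (3). Taking $w=d^0$ gives $\lambda\alpha v_0=\Phi^*+\langle\nabla\Phi(w^*),d^0\rangle\le\Phi^*$, which determines and bounds $\lambda$. ∎

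**Remark B.1 (Smoothness).** The minimizer in (6) is
$$t(w,s)=\frac{\sum_xs_x^2d^0_x}{\sum_xs_x^2(d_x^0)^2/w_x}.$$
The deterministic baseline misses some pair $x$, and for that pair $\tau(w,s)\ge s_x\sqrt{w_x}$. So when all coordinates of $(w,s)$ lie in $[1/C,C]$, the maps $t,\tau,1/\tau,q$ are bounded and Lipschitz, with constants $\lesssim1$.

## C Proof of the Lower Bound

**Step 1 (Bayes risk).** Clip $Y$ to $[0,\eta L]$, which cannot increase the loss on $\mathcal M_r$. Draw the reward means independently as $\mu'_x\sim\mathcal N(\mu_x,r^2/(4\Lambda))$. All probabilities in this appendix include this draw.

The event $\|\mu'-\mu\|_\infty>r$ has probability at most $2De^{-2\Lambda}\le\delta/K^4$. By Cauchy–Schwarz, it contributes at most $C/K^2$ to the prior average of $\mathcal L^+$.

The sampling rule cancels from the likelihood. Given the data, the $\mu'_x$ are therefore independent Gaussians with variances $\sigma_x^2/(N_x+p_x)$, where $p_x=4\Lambda\sigma_x^2/r^2\lesssim\Lambda$. Hence the prior average of $\mathcal L$ is at least $\mathbb E\Phi(N+p)$.

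Put $\Delta^2=\mathbb E\|N-Kw^*\|^2$. We have $N_x+p_x\lesssim K$ and $\mathbb E\|N+p-Kw^*\|^2\ge\Delta^2/2-\|p\|^2$, where $\|p\|^2\lesssim K\Lambda$. Apply (4) with $y=N+p$, use (5), and add the charge:
$$K^2\sup_{\|\mu'-\mu\|_\infty\le r}\mathcal L^+(\mu')\ \ge\ K\Phi^*+\lambda\,\mathbb E(Z_K)_++\frac{\Delta^2}{CK}-C\Lambda. \tag{11}$$

**Step 2 (Alternative instances).** Define
$$u_x=\frac{\rho_xq_x^*}{\sqrt{w_x^*}}=\frac{\rho_x^2(w_x^*-t^*d_x^0)}{\tau w_x^*}.$$
The first-order condition for $t^*$ and definition (6) give
$$\langle u,d^0\rangle=0,\qquad\langle u,w^*\rangle=\tau,\qquad\sum_xw_x^*u_x^2/\rho_x^2=1. \tag{12}$$

Let $h_0=6\sqrt{\Lambda/K}$. For $h\in[0,h_0]$, let $\mathbb P_h$ be the law of the experiment with constraint means $c-hu$. These means give the same $v_0$, and they are within $r$ of $c$ because $K\ge C\Lambda$.

Put $U=\sum_k\langle u,w^{(k)}\rangle$, and continue to compute $Z_K$ with the original $c$. Under $\mathbb P_h$ the true final budget is $Z_K-hU$. Safety on $\mathcal M_r$ and Step 1 imply that $A_h=\{Z_K\ge hU\}$ satisfies
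$$\mathbb P_h(A_h^c)\le\beta:=\delta(1+K^{-4})\le1/2. \tag{13}$$

**Step 3 (Likelihood ratio).** Realize the experiment under $\mathbb P_0$ using a Brownian motion $B$ independent of all other randomness. At each visit to a pair $x$ with $u_x\ne0$, advance a clock by $u_x^2/\rho_x^2$. Let the constraint noise be $-\rho_x^2/u_x$ times the corresponding increment of $B$. When $u_x=0$, use independent noise. This construction has the correct law.

The final clock value
$$I=\sum_xN_xu_x^2/\rho_x^2\le CK$$
is a stopping time for the filtration of $B$ enlarged at time zero by the other randomness. Multiplying the Gaussian likelihood ratios gives $d\mathbb P_h/d\mathbb P_0=\exp(hB_I-h^2I/2)$.

The difference $N-\sum_kw^{(k)}$ is a sum of $K$ bounded martingale increments. Together with (12), this gives
$$\|I-K\|_{L^2}\lesssim\Delta,\qquad\mathbb E|U-K\tau|\lesssim\Delta+\sqrt K. \tag{14}$$

**Step 4 (Unspent budget).** Let $H=\int_0^{h_0}\mathbf 1_{A_h}\,dh$. Since $z_\beta\le\sqrt{2\Lambda}$, (13) lets us apply Lemma E.1. With (14) it yields
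$$\mathbb EH\ge\frac{\psi(\beta)}{\sqrt K}-\frac{C\sqrt\Lambda\,\Delta}{K^{3/2}}-e^{-9\Lambda}.$$
Also $(Z_K)_+\ge HU$. This is clear if $U\le0$, and otherwise $H=\min\{h_0,(Z_K)_+/U\}$. Using $H\le h_0$, (14) and (P3), we obtain
$$\mathbb E(Z_K)_+\ge K\tau\,\mathbb EH-h_0\,\mathbb E|U-K\tau|\ge\tau\psi(\delta)\sqrt K-C\Delta\sqrt{\Lambda/K}-C\Lambda .$$

**Step 5 (Conclusion).** Insert this into (11). Completing the square gives
$$\frac{\Delta^2}{CK}-C\Delta\sqrt{\frac\Lambda K}\ge-\frac{C^3\Lambda}4 .$$
Dividing by $K^2$ proves Theorem 1. ∎

## D Proof of the Agnostic MSE Bound

The schedule satisfies
$$\sum_{i<j}\sqrt{K_i}\lesssim\sqrt{T_j}\quad(1\le j\le J+1),\qquad K_j\le R_j\le2R_{j+1}+1\quad(1\le j\le J). \tag{15}$$
For the first bound, let $j_0\ge1$ be the first index with $K_{j_0}=\lceil R_{j_0}/2\rceil$. The lengths double for $1\le i<j_0$, and $K_i\le R_i\le2^{1+j_0-i}K_{j_0}$ for $i\ge j_0$. Both parts of the sum are therefore geometric. The second bound is immediate. We also use $\Lambda\le K_0\lesssim\Lambda$.

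**Step 1 (Good event).** Condition on all data before batch $i$ and on the state-action trajectories of batch $i$. This fixes the unit vector $q_i$, which is supported on visited pairs. The policy does not change within the batch, so the variables
$$\xi_{i,x}=\sqrt{m_{i,x}}\,(\bar c_{i,x}-c_x)/\rho_x$$
for visited $x$ are conditionally independent standard normals. Set $\xi_{i,x}=0$ for the other pairs. It follows that $\langle q_i,\xi_i\rangle$, $0\le i\le J$, are independent standard normals. Put
$$M_{j,x}=\sum_{i<j}\sqrt{K_i}\,q_{i,x}\xi_{i,x},\qquad M_j=\sum_xM_{j,x},\qquad G=M_{J+1}/\sqrt K.$$
The lengths $K_i$ are deterministic. Hence $G\sim\mathcal N(0,1)$ and $\sqrt KG-M_j\sim\mathcal N(0,R_j)$, while $M_{j,x}$ is sub-Gaussian with variance proxy $T_j$.

View the observations at each pair as read from sequences drawn in advance. Let $\mathcal E$ be the event that the following hold for all $x$, all $0\le j\le J$ and all integers $k\in[100\Lambda,K]$.

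- **(E1)** The mean of the first $k$ constraint values at $x$ is within $\rho_x\sqrt{2\Lambda/k}$ of $c_x$. The sample variances of the first $k$ rewards and constraint values have relative error at most $2.3\sqrt{\Lambda/k}$.
- **(E2)** $|M_{j,x}|\le\sqrt{2\Lambda T_j}$ and $|\sqrt KG-M_j|\le\sqrt{2\Lambda R_j}$.
- **(E3)** $|m_{j,x}-K_jw_{j,x}|\le\sqrt{\Lambda K_j}$ and $N_{j+1,x}\ge W_{j+1,x}/2-\Lambda$.

By the tools of Appendix A.2, these fail with probabilities at most $6DKe^{-\Lambda}$, $3DKe^{-\Lambda}$ and $3DKe^{-\Lambda}$. Thus $\mathbb P(\mathcal E^c)\le\delta/K^3$. Steps 2–7 take place on $\mathcal E$.

**Step 2 (Visit counts).** The first batch has $W_{1,x}\ge202\Lambda$, so $N_{j,x}\ge100\Lambda$ and $\epsilon_j\le1/5$ for $j\ge1$. Condition (E1) then gives
$$c\in\mathcal C_j,\qquad|\sigma_x/\hat\sigma_{j,x}-1|\le\epsilon_j,\qquad|\rho_x/\hat\rho_{j,x}-1|\le\epsilon_j .$$
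In particular, the fallback in Algorithm 1 is never used.

Every $c'\in\mathcal C_j$ satisfies $\langle c',\bar w\rangle\ge(1-\alpha)v_0$, so $\bar w$ is feasible in (10). Hence $\hat\Phi_j(w_j)\le\hat\Phi_j(\bar w)\lesssim1$, which forces $w_{j,x}\gtrsim1$. Remark B.1 now gives $\hat\tau_j\lesssim1$. By (E3) and $N_{j,x}\ge100\Lambda$, we have $N_{j,x}\ge W_{j,x}/3\gtrsim T_j$. As $K_j\le T_j$,
$$\epsilon_j\lesssim\sqrt{\Lambda/T_j},\qquad K_j\epsilon_j\lesssim\sqrt{\Lambda K_j}. \tag{16}$$

**Step 3 (Safety).** For $1\le j\le J$, put $\gamma_j=\theta_j-\hat M_j(c)$ and $e_j=Z_{T_j}-\hat Z_j$. Since $\hat M_j(c)=\sum_x(\rho_x/\hat\rho_{j,x})M_{j,x}$,
$$|\hat M_j(c)-M_j|\le D\epsilon_j\sqrt{2\Lambda T_j}\lesssim\Lambda .$$
With (E2) and $z\ge0$, this gives
$$\max\big\{\sqrt K(z-G),\,-D\sqrt{2\Lambda T_j}\big\}\le\gamma_j\le\sqrt K(z-G)+2\sqrt{2\Lambda R_j}+C\Lambda. \tag{17}$$

Taking $c'=c$ in (9) gives $e_j\ge\hat\tau_j\gamma_j$. Taking $c'=c$ in (10) gives
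$$Z_{T_{j+1}}\ge Z_{T_j}-(\hat Z_j)_+=\min\{Z_{T_j},e_j\}.$$
Also $Z_{T_1}=K_0g(\bar w)\ge0$.

If $G\le z$, every $e_j$ is nonnegative, so by induction $Z_{T_j}\ge0$ for all $j$. Within a batch $Z_k$ is affine in $k$, so $Z_k\ge0$ for all $k$. The probability of a violation is therefore at most $\delta(1-1/K)+\delta/K^3\le\delta$. This proves safety.

Whatever the value of $G$, the same induction gives
$$Z_{T_j}\ge-C\sqrt{\Lambda T_j}\qquad(1\le j\le J+1). \tag{18}$$

**Step 4 (Stability of one batch).** Put $\Delta_j=\|w_j-w^*\|$ and fix $j\ge1$. Program (10) has one affine constraint for each vertex of $\mathcal C_j$, and $w_j>0$. Apply the KKT conditions and average the vertices with their multipliers. This gives $\lambda_j\ge0$ and $\tilde c\in\mathcal C_j$ such that
$$\langle\nabla\hat\Phi_j(w_j),v\rangle=\lambda_j\langle\tilde c,v\rangle\qquad(v\in\mathcal W-\mathcal W)$$
and
$$\lambda_j>0\ \Longrightarrow\ \langle\tilde c,w_j\rangle=(1-\alpha)v_0-(\hat Z_j)_+/K_j. \tag{19}$$
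If $\lambda_j>0$, then $\langle\tilde c,d^0-w_j\rangle\ge\alpha v_0$. The choice $v=d^0-w_j$ thus shows $\lambda_j\lesssim1$.

Both $\|\tilde c-c\|$ and $\|\nabla\hat\Phi_j(w_j)-\nabla\Phi(w_j)\|$ are $\lesssim\epsilon_j$. Subtracting (3), we obtain
$$\langle\nabla\Phi(w_j)-\nabla\Phi(w^*),v\rangle=(\lambda_j-\lambda)\langle c,v\rangle+O(\epsilon_j\|v\|), \tag{20}$$
and the same holds with $\tilde c$ in place of $c$. On the segment between $w_j$ and $w^*$, the Hessian of $\Phi$ has eigenvalues in $[1/C,C]$.

Let $\zeta_j=\epsilon_j+\mathbf 1\{\lambda>0\}\,g(w_j)_-$. We claim
$$|\lambda_j-\lambda|\lesssim\Delta_j+\epsilon_j,\qquad(\lambda_j-\lambda)\big(g(w_j)-g(w^*)\big)\le C|\lambda_j-\lambda|\,\zeta_j .$$
This is trivial if $\lambda_j=\lambda$. There are two other cases.

- If $\lambda_j>\lambda$, then (19) applies. The first claim follows from (20) with $\tilde c$ and $v=d^0-w_j$. The second follows from $g(w_j)\le\langle c-\tilde c,w_j\rangle\lesssim\epsilon_j$ and $g(w^*)\ge0$.
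- If $\lambda_j<\lambda$, then $\lambda>0$ and $g(w^*)=0$, which gives the second claim. The first follows from (20) with $v=d^0-w^*$, for which $\langle c,v\rangle=\alpha v_0$.

Now take $v=w_j-w^*$ in (20). Strong convexity and the claims give $\Delta_j^2\lesssim(\Delta_j+\epsilon_j)\zeta_j$. Since $\epsilon_j\le\zeta_j$,
$$\Delta_j+|\lambda_j-\lambda|\lesssim\zeta_j. \tag{21}$$

Suppose $\lambda>0$, so that $g(w^*)=0$. If $g(w_j)>0$, then (21) gives $\Delta_j\lesssim\epsilon_j$. If $\lambda_j=0$, it gives $\lambda\lesssim\epsilon_j+g(w_j)_-$. Consequently, when $\lambda>0$,
$$g(w_j)_+\lesssim\epsilon_j,\qquad\lambda_j=0\ \Longrightarrow\ g(w_j)\le C\epsilon_j-\lambda/C. \tag{22}$$

**Step 5 (Tracking).** Let $1\le j\le J+1$. By (15) and (16), $\sum_{1\le i<j}K_i\epsilon_i\lesssim\sqrt{\Lambda T_j}$. If $\lambda>0$, then (18), (22) and $Z_{T_1}\lesssim\Lambda$ give
$$\sum_{1\le i<j}K_ig(w_i)_-=\sum_{1\le i<j}K_ig(w_i)_++Z_{T_1}-Z_{T_j}\lesssim\sqrt{\Lambda T_j}.$$
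For any $\lambda$, summing (21) and using (E3), (15) and $K_0\lesssim\Lambda$ therefore yields
$$\sum_{i<j}K_i\Delta_i+\sum_{i<j}\|m_i-K_iw^*\|\lesssim\sqrt{\Lambda T_j}. \tag{23}$$

**Step 6 (Sharpness of the certificate).** Let $1\le j\le J$ and $a_{j,x}=\sum_{i<j}q_{i,x}\sqrt{K_im_{i,x}}/\hat\rho_{j,x}$. Then $\hat M_j(c')=\hat M_j(c)+\langle a_j,c-c'\rangle$. Since $\langle c-c',d^0\rangle=0$ on $\mathcal C_j$, equation (9) becomes
$$e_j=\hat\tau_j\gamma_j+\max_{c'\in\mathcal C_j}\langle c-c',\,W_j-T_jt^*d^0-\hat\tau_ja_j\rangle. \tag{24}$$

For $i\ge1$,
$$\Big|q_{i,x}\sqrt{m_{i,x}/K_i}-q_x^*\sqrt{w_x^*}\Big|\lesssim\|m_i/K_i-w^*\|+\epsilon_i .$$
This follows from Remark B.1 when $\|m_i/K_i-w^*\|\le\min_xw_x^*/2$. Otherwise it holds because the left side is at most $2$.

By (6), $q_x^*\sqrt{w_x^*}/\rho_x=(w_x^*-t^*d_x^0)/\tau$. Sum over $i$ with weights $K_i$, noting that batch $0$ contributes $O(\Lambda)$. Using (16), (23) and Remark B.1, we obtain
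$$\Big\|a_j-\frac{T_j}{\tau}(w^*-t^*d^0)\Big\|\lesssim\sqrt{\Lambda T_j},\qquad\|W_j-T_jw^*\|\lesssim\sqrt{\Lambda T_j},\qquad|\hat\tau_j-\tau|\lesssim\sqrt{\Lambda/T_j}.$$
The maximum in (24) is therefore $\lesssim\epsilon_j\sqrt{\Lambda T_j}\lesssim\Lambda$.

By (P3) and (E2) with $j=0$, we have $|z-G|\lesssim\sqrt\Lambda$. So $|\hat\tau_j-\tau|\sqrt K\,|z-G|$ is $\lesssim\Lambda$ if $T_j\ge K/2$. Otherwise it is $\lesssim\sqrt{\Lambda K}\lesssim\sqrt{\Lambda R_j}$. Combining this with (17) and (24),
$$e_j\le\tau\sqrt K(z-G)_++C\sqrt{\Lambda R_j}+C\Lambda. \tag{25}$$

**Step 7 (Final budget).** We show that
$$\lambda(Z_K)_+\le\lambda\tau\sqrt K(z-G)_++C\Lambda. \tag{26}$$
We may assume $\lambda>0$. Let $j\ge1$ be the last batch with $\lambda_j>0$, or $j=0$ if there is none. Put $R=R_{j+1}$.

If $j\ge1$, then (19) gives $Z_{T_{j+1}}\le e_j+CK_j\epsilon_j$. By (15), (16) and (25),
$$Z_{T_{j+1}}\le\tau\sqrt K(z-G)_++C\sqrt{\Lambda R}+C\Lambda.$$
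This also holds for $j=0$, since $Z_{T_1}\lesssim\Lambda$.

Next, $\sum_{i>j}K_i\epsilon_i\lesssim\sqrt{\Lambda R}$. If $R\ge K/2$, this follows from Step 5. Otherwise $\epsilon_i\lesssim\sqrt{\Lambda/K}$ for $i>j$, and the sum is $\lesssim R\sqrt{\Lambda/K}\le\sqrt{\Lambda R}$.

Every batch $i>j$ has $\lambda_i=0$, so (22) gives
$$\lambda Z_K\le\lambda\tau\sqrt K(z-G)_++C\Lambda+C\lambda\sqrt{\Lambda R}-\lambda^2R/C .$$
The last two terms sum to at most $C^3\Lambda/4$. The right side of (26) is nonnegative, so (26) follows.

**Step 8 (MSE).** The sampling rule uses rewards only through their sample variances. Fix a count vector $\nu$. The event $\{N=\nu\}$ is determined by the randomness other than rewards, together with the differences among the first $\nu_x$ rewards at each $x$.

A Gaussian sample mean is independent of the differences within its sample. Given $N=\nu$, the means $\hat\mu_x$ of visited pairs are therefore independent, with laws $\mathcal N(\mu_x,\sigma_x^2/\nu_x)$. So $f(N)=\mathbb E[(Y-V^\pi)^2\mid N]$ equals $\Phi(N)$ when all counts are positive, and $f(N)\lesssim1$ always.

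On $\mathcal E$ we have $N_x\gtrsim K$ by Step 2, and $\|N-Kw^*\|^2\lesssim K\Lambda$ by (23). By (4), every outcome therefore satisfies
$$K^2f(N)\le K\Phi^*+\langle\nabla\Phi(w^*),N-Kw^*\rangle+C\Lambda+CK^2\mathbf 1_{\mathcal E^c}.$$
Take expectations, apply (5) and add the charge. Then use (26) on $\mathcal E$ and $|Z_K|\lesssim K$ on $\mathcal E^c$:
$$K^2\mathcal L^+\le K\Phi^*+\lambda\,\mathbb E(Z_K)_++C\Lambda\le K\Phi^*+\lambda\tau\sqrt K\,\psi\big(\delta(1-1/K)\big)+C\Lambda.$$
By (P3), $\psi(\delta(1-1/K))\le\psi(\delta)+4/K$. This proves Theorem 2. ∎

### D.1 Regret Corollary

The condition $K\ge C\Lambda$ ensures $K>K_0$. For $\delta\le1/K$, (8) and (P3) let us replace $\mathcal L^+$ by $\mathcal L$, and $\psi(\delta)$ by $z_\delta$, at a cost of $O(K^{-2})$. Theorem 1 then gives the lower bound on $\mathcal L^{\rm or}$.

CeBuS is $\delta$-safe on all of $\mathcal M_r$, and the bound in Theorem 2 does not depend on the reward means. This gives both the upper bound on $\mathcal L^{\rm or}$ and the regret bound. For $\delta=n^{-2}$ we have $\Lambda\lesssim\log n$ and $K^{-2}=L^2n^{-2}$, where $L\le D$. ∎

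## E Support Lemma

**Lemma E.1.** Let $B$ be a standard Brownian motion with respect to some filtration, and let $I$ be a stopping time bounded by a constant $\bar I$. Let $\beta\in(0,1/2]$ and $h_0\ge\max\{4z_\beta/\sqrt K,\,2/K\}$. Suppose that jointly measurable events $A_h$ satisfy
$$\mathbb E\big[e^{hB_I-h^2I/2}\mathbf 1_{A_h^c}\big]\le\beta\qquad(0\le h\le h_0).$$
Then
$$\int_0^{h_0}\mathbb P(A_h)\,dh\ge\frac{\psi(\beta)}{\sqrt K}-\frac{z_\beta\sqrt K+2\sqrt{\bar I}}{2K^2}\,\|I-K\|_{L^2}-e^{-Kh_0^2/4}.$$

**Proof.** Define
$$X_t=z_\beta\sqrt K+B_t,\qquad\omega_h=e^{hz_\beta\sqrt K-h^2K/2},\qquad F(y,T)=\int_0^\infty\min\{1,e^{hy-h^2T/2}\}\,dh.$$

**Step 1 (Testing bound).** For $h\le h_0$ the hypothesis gives
$$\mathbb P(A_h)+\beta\omega_h\ge\mathbb E\min\{1,e^{hX_I-h^2(K+I)/2}\}.$$
For $h>h_0$, optional stopping bounds the right side by $\omega_h\le e^{-Kh^2/4}$. The integral of this bound over $h>h_0$ is at most $e^{-Kh_0^2/4}$. Hence
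$$\int_0^{h_0}\mathbb P(A_h)\,dh\ge\mathbb EF(X_I,K+I)-\beta\int_0^\infty\omega_h\,dh-e^{-Kh_0^2/4}. \tag{27}$$

**Step 2 (Fixed time).** Under the density $e^{hB_K-h^2K/2}$ we have $B_K\sim\mathcal N(hK,K)$, so the event $X_K<hK$ has probability $\beta$. Therefore
$$\mathbb E\min\{1,e^{hX_K-h^2K}\}=\mathbb P(X_K\ge hK)+\beta\omega_h .$$
Integrating over $h\ge0$ gives
$$\mathbb EF(X_K,2K)=\frac{\psi(\beta)}{\sqrt K}+\beta\int_0^\infty\omega_h\,dh. \tag{28}$$

**Step 3 (Random time).** Let $Q(y,T)=\int_0^\infty e^{hy-h^2T/2}dh$. It satisfies $Q_T+\frac12Q_{yy}=0$ and $Q_y(0,T)=1/T$. Splitting the integral that defines $F$ at $h=2y_+/T$ gives
$$F(y,T)=2y_+/T+Q(-|y|,T).$$
The first two $y$-derivatives agree from both sides at $y=0$. Thus $F$ is $C^2$ in $y$ and $C^1$ in $T$, with
$$0\le F_y\le2/T,\qquad F_T+\tfrac12F_{yy}=-2y_+/T^2 .$$

Apply Itô's formula to $F(X_t,K+t)$ up to time $I$ and up to time $K$, and subtract. The drift is nonpositive, so dropping the contribution from $\{I<K\}$ gives
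$$\mathbb EF(X_K,2K)-\mathbb EF(X_I,K+I)\le\mathbb E\int_K^{I\vee K}\frac{2(X_t)_+}{(K+t)^2}\,dt\le\frac{\mathbb E\big[|I-K|\sup_{t\le\bar I}|X_t|\big]}{2K^2}.$$
Doob's inequality gives $\|\sup_{t\le\bar I}|X_t|\|_{L^2}\le z_\beta\sqrt K+2\sqrt{\bar I}$. Cauchy–Schwarz, (27) and (28) complete the proof. ∎
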